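# The Space of Elimination Orderings under Interchanges within a Window: Radius and Typical Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Kjærulff's annealing algorithm for graph triangulation moves between elimination orderings of $n$ vertices by interchanging two vertices fewer than $\omega$ places apart. We consider how far apart orderings are in this search space.

For every window width with $2\le\omega=o(n)$, the radius of the space (the greatest distance between two orderings) is shown to be $(1+o(1))\,n^2/(4\omega-6)$. In this range the reverse of an ordering is asymptotically as far from it as possible. For $5\le\omega=o(n)$, the distance from a random ordering to a prescribed one is shown to be $(1+o(1))\,n^2/(6\omega-6)$ with high probability. Both results are constructive. The typical distance for $\omega=3,4$ is left open.

**Key words.** elimination orderings, simulated annealing, bounded transpositions, Cayley graphs, sorting networks, Spearman's footrule.

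# Chapter 1. Introduction

## 1.1 Background

Kjærulff (1990) searches for triangulations of small total state space by a random walk on elimination orderings. The walk has two control parameters, the temperature and the radius of the search space. The radius is governed by the width $\omega$ of a window within which two vertices may be interchanged, so the method calls for a formula relating the two. Kjærulff reports that such a formula is hard to obtain. In its place he uses a formula for a different, "move-and-push", scheme, which amounts to a radius of about $n^2/(2\omega-2)$.

For the extreme widths $\omega=2$ and $\omega=n$ he takes the radius to be the distance from an ordering to its reverse. This is right for $\omega=2$. For $\omega=n$ it is not: the reverse is at distance $\lfloor n/2\rfloor$, whereas a cyclic shift is at distance $n-1$. Two questions arise for the widths in between. Is the reverse essentially the farthest ordering? And since the walk may start at random, how far is a typical ordering from a prescribed one?

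The radius has also been studied as a sorting problem. Huang, Li, Li & Sze (2013) determine it for $5\le n\le2\omega-1$. For narrower windows their recursions give the upper bound $n^2/(2\omega-2)+O(n)$. The case $\omega=3$ is the *short swap* problem of Heath & Vergara (2003). There, counting inversions gives the lower bound $n^2/6-O(n)$, and Feng, Meng & Sudborough (2004) proved the upper bound $3n^2/16+O(n\log n)$. We know of no earlier asymptotic formula for the typical distance at intermediate widths.

In Chapter 2 we develop a way of turning schedules of exchanges between blocks of positions into interchanges within the window. In Chapter 3 we use it to show that the radius is

$$\Bigl(1+O\bigl((\omega/n)^{1/4}\bigr)\Bigr)\frac{n^2}{4\omega-6}\qquad(2\le\omega\le n),$$

and that the same formula holds for the distance to the reverse. In Chapter 4 we show that the distance to a random ordering is, with high probability,

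$$\Bigl(1+O\bigl(n^{-1/3}+(\omega/n)^{1/2}\bigr)\Bigr)\frac{n^2}{6\omega-6}\qquad(5\le\omega\le n).$$

The two constants have different origins. The worst case is governed by inversions and the typical case by total displacement.

## 1.2 Terminology

An *ordering* of a set $V$ of $n$ vertices is a bijection $\sigma:V\to\{1,\dots,n\}$, and $\sigma(v)$ is the *position* of $v$. The *length* of an interchange of two vertices is the difference between their positions. Throughout we write

$$d=\omega-1.$$

A *step* is an interchange of length at most $d$. The *distance* $\operatorname{dist}(\sigma,\tau)$ is the least number of steps leading from $\sigma$ to $\tau$. Following Kjærulff, we call the greatest distance the *radius*, $r(n,\omega)$. It is the diameter of a Cayley graph of the symmetric group.

An *inversion* is a pair of vertices which $\sigma$ and $\tau$ order differently. The *footrule* (Diaconis & Graham 1977) is

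$$F(\sigma,\tau)=\sum_v|\sigma(v)-\tau(v)|.$$

We write $x^+=\max(x,0)$. All constants implied by $O(\cdot)$ are absolute; in particular they do not depend on $d$.

# Chapter 2. Schedules

## 2.1 Well-known Bounds

A step changes the number of inversions by at most $2d-1$ and the footrule by at most $2d$. If $\bar\sigma$ denotes the reverse of $\sigma$, we therefore have

$$\operatorname{dist}(\sigma,\bar\sigma)\ge\frac{n(n-1)}{4d-2},\qquad \operatorname{dist}(\sigma,\tau)\ge\frac{F(\sigma,\tau)}{2d}.\tag{2.1}$$

The following result will be used to repair small errors. We include its short proof.

**Lemma 1 (Petersen & Tenner (2015))** *An ordering $\sigma$ can be turned into $\tau$ by at most $n$ interchanges of total length $F(\sigma,\tau)/2$. Consequently $\operatorname{dist}(\sigma,\tau)\le F(\sigma,\tau)/d+n$.*

**Proof:** Let $u$ be last in $\sigma$ and $v$ last in $\tau$. If $u=v$, apply induction to the other vertices. Otherwise we may assume $\tau(u)\le\sigma(v)$, since the statement is symmetric in $\sigma$ and $\tau$. Interchanging $u$ and $v$ in $\sigma$ then lowers the footrule by $2(n-\sigma(v))$, which is twice the length of the interchange. Now $v$ is last in both orderings and induction applies.

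For the second statement, an interchange of length $L$ is a product of $2\lceil L/d\rceil-1\le2L/d+1$ steps. □

For upper bounds we may assume that $d$ divides $n$. Indeed, the last $n\bmod d$ vertices of $\tau$ can be put in place, from the last backwards, by at most one interchange each. This costs $O(n)$ steps in all and leaves more than $n/2$ vertices. If $\sigma$ is uniformly random, then so is the ordering of the vertices that remain. Except when stating the main theorems, we assume from now on that

$$n=md.$$

## 2.2 Greedy Execution

Divide the positions into $m$ consecutive *cells* of $d$ positions each. The last position of a cell is its *door*. Interchanging two vertices in one cell is a step, and so is interchanging the vertices at two consecutive doors.

For $1\le i<m$, *gate* $i$ touches cells $i$ and $i+1$. A *schedule* is a finite sequence of gates, called its *entries*. An entry makes a *turn* at one of its two cells if it is the first entry touching that cell, or if the preceding entry touching that cell is the same gate. An entry may thus make two turns. A concatenation of schedules has at most as many turns as its parts have in total.

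Let $\sigma$ be the initial ordering and $\tau$ the target. The *key* of $v$ is its target cell $\lceil\tau(v)/d\rceil$. To execute gate $i$ *greedily* is to exchange a vertex of largest key in cell $i$ with a vertex of smallest key in cell $i+1$, provided the former key is the larger. A schedule *sorts* $(\sigma,\tau)$ if greedy execution leaves every vertex in its target cell.

Let $Z_i(h)$ be the number of keys greater than $h$ in cells $1,\dots,i$, for $0\le i\le m$. Gate $i$ lowers $Z_i(h)$ by one exactly when cell $i$ has a key greater than $h$ and cell $i+1$ has a key at most $h$. Its whole effect is therefore

$$Z_i(h)\ \leftarrow\ \max\{Z_i(h)-1,\ Z_{i-1}(h),\ Z_{i+1}(h)-d\}.\tag{2.2}$$

This is the update rule of the exclusion process with at most $d$ particles per site (see Seppäläinen 1999). The schedule sorts if and only if $Z_h(h)=0$ for all $h$ at the end.

The two vertices exchanged at a gate may be more than $d$ positions apart. Bringing them to the doors every time could triple the cost. The next lemma shows that this is seldom necessary when the schedule has few turns and nearly equal keys are treated as equal.

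**Lemma 2** *Suppose that a schedule with $N$ entries and $U$ turns sorts $(\sigma,\tau)$. Then for every positive integer $q$,*

$$\operatorname{dist}(\sigma,\tau)\le N+qU+\frac{nm}{q}+2n.$$

**Proof:** Replace each key $k$ by the coarse key $\lceil qk/m\rceil\in\{1,\dots,q\}$, and execute the schedule greedily with the coarse keys. We carry out gate $i$ as follows.

1. If the door of cell $i$ does not hold a largest coarse key of that cell, bring one there by a step. Call this a *left correction*.
2. If the door of cell $i+1$ does not hold a smallest coarse key of that cell, bring one there by a step. Call this a *right correction*.
3. If the first door holds a larger coarse key than the second, interchange their vertices.

The third operation takes at most $N$ steps in all.

To count left corrections, let $g$ be an entry with gate $i$, and let $a(g)$ be the largest coarse key in cell $i$ just before $g$. After $g$, the door of cell $i+1$ holds a coarse key of at least $a(g)$, whether or not an interchange took place. Say that $g'$ *follows* $g$ if $g'$ is the next entry touching cell $i+1$ and its gate is $i+1$. In that case $a(g')\ge a(g)$, and the inequality is strict if $g'$ needs a left correction.

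The relation "follows" divides the entries into chains, and each chain contains at most $q$ left corrections. The first entry of a chain makes a turn at its left cell. By symmetry, the right corrections number at most $q$ times the turns made at right cells. Hence there are at most $qU$ corrections.

Every threshold for the coarse keys is also a threshold for the original keys, and (2.2) governs both executions. So in the end cell $i$ contains only the coarse key $\lceil qi/m\rceil$. Each vertex is then within $n/q+d$ positions of its target. By Lemma 1, a further $nm/q+2n$ steps suffice. □

# Chapter 3. The Radius

## 3.1 Reduction to the Reverse Ordering

Call a schedule *reversing* if, by exchanging one suitably chosen pair of vertices between the two cells of each entry, the contents of every cell $i$ can be carried to cell $m+1-i$. The following lemma is an analogue for cells of Floyd's theorem, which says that a network of adjacent comparators sorts all inputs if it sorts the reversed input (Knuth 1973, Section 5.3.4).

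**Lemma 3** *A reversing schedule sorts every pair $(\sigma,\tau)$.*

**Proof:** Fix $h$. In the execution that reverses the cells, mark the vertices starting in cells $1,\dots,m-h$. Let $Y_i$ be the current number of marked vertices in cells $1,\dots,i$. Exactly $d(m-h)$ keys exceed $h$, so initially $Z_i(h)\le Y_i$ for all $i$.

After any exchange at gate $i$, the new value of $Y_i$ is at least $\max\{Y_i-1,Y_{i-1},Y_{i+1}-d\}$. By (2.2), the inequalities $Z_i(h)\le Y_i$ persist. At the end $Y_h=0$, and hence $Z_h(h)=0$. □

## 3.2 Reversal by Nested Belts

We now need one short reversing schedule with few turns. In the odd–even transposition sort, a sequence is reversed by letting its elements travel half-way round a conveyor belt. We shall use many concentric belts instead, all with the same number of seats. A vertex on a short belt spends part of its time resting at an end of the belt.

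Moving vertices will occupy doors, and resting vertices will occupy the other positions, where they are passed at no cost. There must therefore be about $d-1$ resting vertices for each moving one throughout the ordering. This requirement dictates the lengths of the belts.

Let $d\ge2$ and $K\ge1$. Define $0=R_0<R_1<\dots<R_K<1$ by

$$(d-1)(K-k+1)(R_k-R_{k-1})=1-R_k.\tag{3.1}$$

Below, $k$ and $l$ range over $1,\dots,K$.

**Lemma 4** *For all $x\ge0$ the function*

$$f(x)=(d-1)\sum_k\min(x,R_k)-\sum_{k:\,R_k\le x}(1-R_k)$$

*satisfies $0\le f(x)\le1$. Moreover,*

$$\sum_kR_k=\frac Kd,\qquad S:=\sum_{k,l}\min(R_k,R_l)\le\frac{K(K+1)}{2d-1}.$$

**Proof:** Put $i_k=K-k+1$. On $[R_{k-1},R_k)$ the function $f$ has slope $(d-1)i_k$, so by (3.1) it rises by $1-R_k$. At $R_k$ it drops by the same amount, back to $0$, and beyond $R_K$ it is constant. This proves the first claim. The equation $f(R_K)=0$ gives the second.

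The sum $S$ can be written in two ways:

$$S=\sum_k i_k^2(R_k-R_{k-1})=\sum_k(2i_k-1)R_k.$$

The first expression and (3.1) give $(d-1)S=\sum_k i_k(1-R_k)$. The second gives $S/2\le\sum_k i_kR_k$. Adding these, $(d-\frac12)S\le K(K+1)/2$. □

The denominator $2d-1$ is the greatest number of inversions a step can remove. Thus the belt lengths forced by the available room also attain the lower bound (2.1), to leading order.

**Theorem 1** *For $d\ge2$ and $m\ge49$ there is a reversing schedule with at most $n^2/(4d-2)+O(n\sqrt m)$ entries and $O(n\sqrt m)$ turns.*

**Proof:** Rearranging vertices inside a cell needs no entry. We assemble the schedule from two kinds of operation.

- A *block exchange* moves the vertices at $a$ consecutive doors past those at the next $b$ doors, using $ab$ entries. Vertices of the first block move only to the right and those of the second only to the left. The two gates of any cell therefore alternate, and there are at most $a+b$ turns.
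- A *long exchange* interchanges two vertices whose cells are $L\ge1$ apart and restores all other vertices. It has $2L-1$ entries and $O(L)$ turns.

*The belts.* Let $K=\lceil\sqrt m\rceil$, and let $s$ be the largest even integer with $2sK/d+4K\le m$. Then

$$2\le s\le dK/2,\qquad 0\le n-2sK=O(dK).$$

Put $\lambda_k=\lceil sR_k/2\rceil$, so that $1\le\lambda_k\le s/2$, and put $\Lambda=\lambda_K$. There are *stations* numbered $-\Lambda,\dots,\Lambda$. Belt $k$ has $2s$ *seats*, in the following cyclic order:

1. one *right seat* at each of the stations $-\lambda_k,\dots,\lambda_k-1$;
2. $s-2\lambda_k$ *resting seats* at station $\lambda_k$;
3. one *left seat* at each of the stations $\lambda_k,\dots,-\lambda_k+1$;
4. $s-2\lambda_k$ resting seats at station $-\lambda_k$.

A vertex that advances by $s$ seats passes from its station $j$ to station $-j$. Let $c_j\le K$ be the number of right seats at station $j$. This is also the number of left seats at station $j+1$.

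*The layout.* Take the stations in increasing order, starting from the first cell. Give station $j$ the next $c_{j-1}$ doors for its left seats and the following $c_j$ doors for its right seats. Independently, hand out the non-door positions from left to right to the resting seats, again in order of stations.

There is enough room for this. By Lemma 4, the number $4\sum_k\lambda_k$ of doors used lies between $2sK/d$ and $2sK/d+4K\le m$. The number of resting seats is therefore at most $2sK(1-1/d)\le(d-1)m$.

For $0\le j\le\Lambda$ let

$$P_j=2(c_0+\dots+c_{j-1})=2\sum_k\min(j,\lambda_k),$$

and let $Q_j$ be the number of resting seats at stations $1,\dots,j$. Put $x=2j/s$. Then $\lambda_k\le j$ if and only if $R_k\le x$. Hence $(d-1)P_j-Q_j=sf(x)+O(dK)$, and Lemma 4 gives

$$\frac{Q_j}{d-1}=P_j+O(K).$$

The doors of station $\pm j$ lie within $K$ cells of cell $P_\Lambda\pm P_j$. Station $0$ has no resting seats. For $j\ge1$, the resting seats of station $\pm j$ have ranks between $Q_\Lambda\pm Q_{j-1}$ and $Q_\Lambda\pm Q_j$ among the non-door positions. The non-door position of rank $t$ lies in cell $\lceil t/(d-1)\rceil$. Since $P_j-P_{j-1}\le2K$ and $2P_\Lambda=m-O(K)$, we conclude that

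$$\text{all positions of station }\pm j\text{ lie within }O(K)\text{ cells of }m/2\pm P_j.\tag{3.2}$$

*One round.* A round advances every seated vertex by one seat. Between rounds, the occupants of the left, right and resting seats of each station fill the positions given to seats of that kind at that station, in any order. Passing from one resting seat to the next therefore requires no movement.

First, for each $j$, make a block exchange between the $c_j$ right-seat doors of station $j$ and the $c_j$ left-seat doors of station $j+1$. Next, within each station $j$, make a block exchange between the $c_{j-1}$ vertices that arrived from the left and the $c_j$ that arrived from the right. Station $0$ is now in the required state.

At a station $j>0$, exactly $\gamma=c_{j-1}-c_j$ belts end. The vertices that arrived from the right occupy the first $c_j$ left-seat doors. With at most $\gamma$ long exchanges, bring the arriving vertices of the ending belts to the other $\gamma$ left-seat doors. Then exchange each of these with the vertex leaving the last resting seat of its belt at this station, if the belt has resting seats. Stations $j<0$ are treated symmetrically. This completes the round.

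A round has at most $4K$ long exchanges, each within one station. By (3.2) they contribute $O(K^2)=O(m)$ entries and turns. The block exchanges contribute at most $2m$ turns, and their number of entries is

$$\sum_jc_j^2+\sum_jc_{j-1}c_j\le2\sum_jc_j^2=4\sum_{k,l}\min(\lambda_k,\lambda_l)\le2sS+4K^2.$$

*The whole schedule.* Perform $s$ rounds. They have $O(sm)=O(n\sqrt m)$ turns. By Lemma 4 and $2sK\le n$, their number of entries is at most

$$\frac{2s^2K(K+1)}{2d-1}+O(sm)\le\frac{n^2}{4d-2}\Bigl(1+\frac1K\Bigr)+O(n\sqrt m)=\frac{n^2}{4d-2}+O(n\sqrt m).$$

By (3.2), every seated vertex is now within $O(dK)$ positions of its place in the reverse ordering. Only $O(dK)$ vertices have no seat. So the footrule to the reverse ordering is $O(ndK)$. We finish with the interchanges of Lemma 1, carried out as long exchanges when they involve different cells. They add $O(nK)$ entries and turns. □

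**Theorem 2** *For $2\le\omega\le n$, both $r(n,\omega)$ and the distance between an ordering and its reverse are*

$$\Bigl(1+O\bigl((\omega/n)^{1/4}\bigr)\Bigr)\frac{n^2}{4\omega-6}.$$

**Proof:** Note that $4\omega-6=4d-2$. The lower bound is (2.1). For $d=1$ the distance is the number of inversions, so the upper bound holds. For $n<49d$ it follows from Lemma 1.

Otherwise reduce to $n=md$ as in Section 2.1. By Lemma 3, the schedule of Theorem 1 sorts every pair $(\sigma,\tau)$. Lemma 2 with $q=\lceil m^{1/4}\rceil$ gives

$$\operatorname{dist}(\sigma,\tau)\le\frac{n^2}{4d-2}+O(nm^{3/4}).$$

The main term is of order $nm$, so the relative error is $O(m^{-1/4})$. □

# Chapter 4. The Typical Distance

## 4.1 Sweeps

A random pair of orderings has about $n^2/4$ inversions and footrule about $n^2/3$. For $d\ge3$ the footrule gives the stronger lower bound. To attain it, almost every step must move both of its vertices nearly $d$ positions towards their targets. We therefore need schedules that use each gate hardly more often than the traffic across it demands.

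Let $A_i\le B_i$ be integers, for $1\le i<m$. The *sweep schedule* they define is

> **for** each integer $t$ in increasing order **do**
>   **for** $i=1$ **to** $m-1$ **do**
>     **if** $A_i<t\le B_i$ **then** append gate $i$

It has $\sum_i(B_i-A_i)$ entries. The two gates of an inner cell alternate during the interval of sweeps in which both are used. Hence the number of turns is at most

$$m+(B_1-A_1)+(B_{m-1}-A_{m-1})+\sum_{i=2}^{m-1}\bigl(|A_i-A_{i-1}|+|B_i-B_{i-1}|\bigr).\tag{4.1}$$

For $1\le i\le j<m$ we count the vertices that must cross all of the gates $i,\dots,j$. Let $M_\to(i,j)$ be the number with initial cell at most $i$ and target cell greater than $j$. Let $M_\leftarrow(i,j)$ be the number with initial cell greater than $j$ and target cell at most $i$.

**Lemma 5** *The sweep schedule sorts $(\sigma,\tau)$ if, for all $1\le i\le j<m$,*

$$M_\to(i,j)\le(B_j-A_i)^+,\qquad M_\leftarrow(i,j)\le\bigl(B_i-A_j-(j-i)\bigr)^+.$$

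**Proof:** Let $Z_i^t(h)$ be the value of $Z_i(h)$ after sweep $t$. For $1\le h<m$ and $0\le i\le m$ put

$$C_i^t(h)=\begin{cases}(B_h-t)^+&\text{if } i\le h,\\ d(i-h)+\bigl(B_h-t-(i-h)\bigr)^+&\text{if } i\ge h.\end{cases}$$

We claim that $Z_i^t(h)\le C_i^t(h)$ always. This is clear for $i=0$ and $i=m$, since $Z_0(h)=0$ and $Z_m(h)=d(m-h)$. For the other $i$ we use induction on $t$, and within a sweep on $i$, for all $h$ at once. Case I below starts the induction.

*Case I: $t\le A_i$.* Here $Z_i(h)$ still has its initial value. That value is $M_\to(i,h)$ for $i\le h$, and $d(i-h)+M_\leftarrow(h,i)$ for $i>h$. The claim follows from the hypothesis.

*Case II: $A_i<t\le B_i$.* Suppressing $h$, we have by (2.2)

$$Z_i^t=\max\{Z_i^{t-1}-1,\ Z_{i-1}^t,\ Z_{i+1}^{t-1}-d\}.$$

By the definition of $C$ and $d\ge1$, each of $C_i^{t-1}-1$, $C_{i-1}^t$ and $C_{i+1}^{t-1}-d$ is at most $C_i^t$. The claim follows by induction.

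*Case III: $t>B_i$.* By induction, $Z_i^{B_i}(i)\le C_i^{B_i}(i)=0$. Since the end of sweep $B_i$, cells $1,\dots,i$ have therefore held exactly the keys at most $i$. Hence $Z_i^t(h)=d(i-h)^+\le C_i^t(h)$.

At the end the claim gives $Z_h(h)=0$ for every $h$. □

## 4.2 Meeting Half-way

A random pair has vertices travelling almost the whole length of the ordering in both directions. The conditions of Lemma 5 then force surplus entries near the ends. We avoid this by taking both orderings to a common intermediate one. It is chosen so that, on the way there, no vertex does much more than double its position.

**Theorem 3** *Let $5\le\omega\le n$, let $\tau$ be fixed, and let $\sigma$ be uniformly random. With probability $1-\exp(-\Omega(n^{1/3}))$ as $n\to\infty$,*

$$\operatorname{dist}(\sigma,\tau)=\Bigl(1+O\bigl(n^{-1/3}+(\omega/n)^{1/2}\bigr)\Bigr)\frac{n^2}{6\omega-6}.$$

*The same formula holds for the mean distance.*

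**Proof:** Put $\varepsilon=n^{-1/3}$, and represent each vertex $v$ by the point $(x,y)=(\sigma(v)/n,\tau(v)/n)$. The number of points in an axis-parallel rectangle is hypergeometric. Apply Hoeffding's (1963) inequality to each of the at most $n^4$ pairs of intervals of positions. With the stated probability,

$$\text{every rectangle of area }a\text{ in the unit square contains }(a\pm\varepsilon)n\text{ points.}\tag{4.2}$$

In that event

$$F(\sigma,\tau)=2\sum_{p=1}^{n-1}\bigl|\{v:\sigma(v)\le p<\tau(v)\}\bigr|=\frac{n^2}3+O(\varepsilon n^2),$$

and (2.1) gives the lower bound.

For the upper bound, reduce to $n=md$ as in Section 2.1 and assume (4.2) for the reduced pair. If $m=1$, Lemma 1 suffices, so let $m\ge2$.

*The intermediate ordering.* Define

$$z(x,y)=\min\{\max(x,y),\ 2\min(x,y)\}.$$

For $0\le u\le1$, the set $\{z>u\}$ is the square $(u/2,1]^2$ with the square $(u/2,u]^2$ removed. Its area is $1-u$, and the same holds for $\{z\ge u\}$. Let $\mu$ order the vertices by increasing $z$, with ties broken arbitrarily. By (4.2),

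$$|\mu(v)/n-z(x,y)|\le2\varepsilon\quad\text{for every vertex }v.\tag{4.3}$$

Both $z$ and (4.2) are symmetric in the two coordinates. It is therefore enough to prove

$$\operatorname{dist}(\sigma,\mu)\le\frac{nm}{12}+O(\varepsilon nm+n\sqrt m),\tag{4.4}$$

because the same bound then holds for $\operatorname{dist}(\tau,\mu)$, and $nm/6=n^2/(6d)$.

*The traffic from $\sigma$ to $\mu$.* Let $i\le j$ be gates, and put $\alpha=i/m$ and $\beta=j/m$.

A vertex counted by $M_\leftarrow(i,j)$ has $x>\beta$ and, by (4.3), $z\le\alpha+2\varepsilon$. At most $O(\varepsilon n)$ such vertices have $x\le\alpha+2\varepsilon$. The others have $2y\le\alpha+2\varepsilon$. Hence by (4.2)

$$M_\leftarrow(i,j)\le\tfrac12\alpha(1-\beta)\,n+O(\varepsilon n).\tag{4.5}$$

A vertex counted by $M_\to(i,j)$ has $x\le\alpha$ and $z>\beta-2\varepsilon$. Since $z\le2x$, we have $M_\to(i,j)=0$ unless

$$\beta\le2\alpha+2\varepsilon.\tag{4.6}$$

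At most $O(\varepsilon n)$ such vertices have $x>\beta-2\varepsilon$. The others have $y>\beta-2\varepsilon$ and $x>\beta/2-\varepsilon$. Hence, when (4.6) holds,

$$M_\to(i,j)\le(\alpha-\beta/2)(1-\beta)\,n+O(\varepsilon n).\tag{4.7}$$

*The schedule.* Put $\varphi(u)=u(1-u)/2$ and $E=\lceil c\,\varepsilon n\rceil$, where $c$ is a sufficiently large absolute constant. Choose

$$A_i=-i-\lceil n\varphi(i/m)\rceil,\qquad B_i=E-i.$$

Then $B_i-A_j-(j-i)\ge E+n\varphi(\beta)$. As $\alpha\le\beta$, inequality (4.5) gives the second condition of Lemma 5.

For the first condition we may assume (4.6). We have

$$B_j-A_i\ge E+n\Bigl(\varphi(\alpha)-\frac{\beta-\alpha}{d}\Bigr).$$

By (4.6), $\beta-\alpha\le\beta/2+\varepsilon\le\frac12+\varepsilon$. Therefore

$$\varphi(\alpha)-(\alpha-\beta/2)(1-\beta)=\frac{(\beta-\alpha)\bigl(1-(\beta-\alpha)\bigr)}{2}\ge\frac{\beta-\alpha}{4}-\varepsilon\ge\frac{\beta-\alpha}{d}-\varepsilon.$$

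The last inequality is the only place where $d\ge4$ is used. Together with (4.7) it gives the first condition. So the schedule sorts $(\sigma,\mu)$.

Since $\sum_{i=1}^{m-1}\varphi(i/m)=(m^2-1)/(12m)$, the schedule has at most $nm/12+O(\varepsilon nm)$ entries. Consecutive $A_i$ differ by $O(d)$ and consecutive $B_i$ by $1$, so by (4.1) it has $O(n)$ turns. Lemma 2 with $q=\lceil\sqrt m\rceil$ now gives (4.4).

Finally, every distance is $O(n^2/d)$ by Lemma 1. The exceptional event therefore contributes negligibly to the mean. □

# Chapter 5. Conclusion

For $\omega=o(n)$, the relation between window width and radius needed by the interchange scheme is

$$4\omega-6=(1+o(1))\,n^2/r.$$

The move-and-push formula overstates the radius of this scheme by the asymptotic factor $2-1/(\omega-1)$. Theorem 2 improves the general upper bound of Huang et al. (2013) by the same factor. Kjærulff's identification of the radius with the distance to the reverse, although it fails at $\omega=n$, is asymptotically correct throughout the range $\omega=o(n)$.

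For $5\le\omega=o(n)$, a random starting point lies at about the fraction $(2\omega-3)/(3\omega-3)$ of the radius from any prescribed ordering. This fraction grows from $7/12$ towards $2/3$ as the window widens, compared with $1/2$ for $\omega=2$.

These statements concern the search space alone and hold for every belief graph. They do not bound the running time of annealing. A graph may also have many optimal orderings, and the nearest of them may be closer than a prescribed one.

Two matters remain open. We do not know the true order of the error term in Theorem 2. We also do not know whether the formula of Theorem 3 holds for $\omega=3$ and $\omega=4$. It fails for $\omega=2$, where the typical distance is asymptotic to $n^2/4$. For $\omega=3$, inversions and footrule both give the lower bound $(1-o(1))\,n^2/12$, so almost every step would have to be best possible by both measures at once.
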